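# Interaction order sets how much random long-range noise a monotone simplicial cascade can withstand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascades on spatial networks can advance as wavefronts or jump along long-range edges. Simulations and early-time theory suggest that higher-order interactions suppress the jumps. Here, we determine how many long-range edges can be overcome by cascades of fixed order $\kappa$ on the clique complex of an $N$-vertex substrate, when extra edges are added independently with probability $p$. On a class of bounded-degree substrates that includes sufficiently wide ring lattices, the cascade that requires $m$ active $\kappa$-simplices has critical noise $p_c=N^{-\frac{2}{\kappa+1}(1+\frac{1}{\kappa r})}$, where $r$ is an explicit integer depending only on $\kappa$ and $m$. For $p\ll p_c$, almost all activation times are unchanged to first order. For $p\gg p_c$, saturation takes a vanishing fraction of the noiseless time. On uniform samples of a closed Riemannian manifold, with degrees $\gg\log N$ and $p\to0$, we obtain the scaling limit of the whole cascade from a large enough seed. A suitable cascade follows the manifold if the limiting ratio of non-geometric to geometric $\kappa$-simplices is below $1/(\kappa+1)$. If the ratio is larger, no monotone rule of order $\kappa$ does so, even when it is tuned vertex by vertex. If the ratio vanishes, simplicial cascade maps with a small threshold converge to a homeomorphic copy of the manifold.

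## I. Introduction

Threshold cascades are used to describe the spread of behaviors, failures and neuronal activity [1,2]. When the underlying network is spatial but also has long-range edges, two modes of spreading compete [3]. Under wavefront propagation (WFP), activity moves through short-range edges and reflects the geometry. Under the appearance of new clusters (ANC), it jumps to distant places. The outcome decides whether a signal can be sent along an intended route, and whether activation times can serve as coordinates for manifold learning [3–5].

For pairwise interactions, parts of this competition are understood rigorously. Spreading times on small-world networks have been bounded in [6,7]. Eckles et al. [8] showed that a two-neighbor cascade saturates the square of a cycle in time $N^{2/3+o(1)}$ once random edges of constant mean degree are added. Falgas-Ravry and Sarkar [9] determined when a large local outbreak spreads through a random geometric graph on the two-dimensional torus, without long-range edges.

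Higher-order contagion [10] offers another way to resist jumps. Kılıç and Taylor [11] introduced the simplicial threshold model (STM) and proposed that it guides cascades along geometrical channels despite topological noise. Their evidence consists of simulations and a bifurcation theory for early times on a ring. That theory keeps the number of long-range edges per vertex fixed, so long-range triangles are negligible. It leaves open how much noise a simplicial cascade can withstand over its whole course, and whether a well-chosen rule of lower order could do as well. The second question is pressing because many effects attributed to higher-order interactions also occur in pairwise models [12,13].

We answer both questions for independent random noise and fixed order $\kappa$. For bounded-degree substrates that conduct a wavefront, we find the exact critical exponent of every rule that thresholds the number of active $\kappa$-simplices (Theorem 1). On a ring of fixed width, the best such rule tolerates a long-range degree whose exponent in $N$ approaches $(\kappa-1)/(\kappa+1)$ as the width increases. For uniform samples of closed manifolds, with degrees $\gg\log N$ and vanishing noise density, we find the limiting activation times of STM cascades (Theorem 2). On rings and on these samples, we prove converses for arbitrary monotone rules and obtain a strict hierarchy in $\kappa$ (Theorem 3). We also prove that cascade maps with a small threshold are consistent when the noise is far below its critical level (Corollary 4). We know of no earlier consistency theorem for these maps in the presence of long-range edges.

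Several ingredients come from earlier work. The density $N^{-2/(\kappa+1)}$ is classical in the counting of rooted cliques [14]. Our nuclei generalize the pairwise nuclei of [6–8], and computing front speeds from half-spaces goes back to threshold growth theory [15]. Our converse adapts the counting idea behind Morris's bound on contagion thresholds [16]. The main new step is to show that overlapping non-geometric simplices cannot start a new wavefront at a lower noise level than disjoint ones.

## II. Results

### A. Monotone cascades on noisy geometric complexes

A *substrate* is a graph $G$ on a set $V$ of $N$ vertices, and its edges are called geometric. Let $\Gamma$ be an independent Erdős–Rényi graph on $V$ with edge probability $p$, so that the mean noise degree is about $Np$. We study the clique complex of $G\cup\Gamma$, whose $k$-simplices are the cliques with $k+1$ vertices. A simplex is *geometric* if all of its edges are. This noise is close to Family II in the supplement of [11]. The main text of [11] instead gives every vertex the same noise degree.

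For $A\subseteq V$, let $n^k(v,A)$ be the number of $k$-simplices that contain $v$ and whose other vertices all lie in $A$. Write $d_v^k=n^k(v,V)$. A *monotone rule of order $\kappa$* assigns an upward-closed set $F_v\subseteq\mathbb Z_{\ge0}^\kappa$ to each vertex, and the active set evolves by

$$A_{t+1}=A_t\cup\{v:(n^1(v,A_t),\dots,n^\kappa(v,A_t))\in F_v\}.$$

The sets $F_v$ may depend on $N$ and on the entire complex, but not on time or on the seed. If they are all equal, we speak of a *count rule*. The STM [11] is the monotone rule that activates $v$ when its exposure satisfies

$$\mathcal R(v,A_t):=\sum_{k=1}^\kappa\alpha_k\frac{n^k(v,A_t)}{d^k_v}>T_v. \tag{1}$$

Here $\alpha_k\ge0$, $\sum_k\alpha_k=1$ and $0/0=0$.

The *$(\kappa,m)$-rule* is the count rule that activates $v$ when $n^\kappa(v,A_t)\ge m$. It is the STM with $\alpha_\kappa=1$ and $T_v=(m-1)/\max(d_v^\kappa,1)$. For $m=1$, all vertices have the common threshold $0$.

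We use cluster seeding: $A_0$ consists of a seed vertex $x$, chosen independently of $\Gamma$, and all its neighbors in $G\cup\Gamma$. The activation time of $v$ is $\tau_v$. Limits are taken as $N\to\infty$ with $\kappa$ fixed. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one".

### B. One critical noise level governs all conducting substrates

Fix $\kappa,m\ge1$, and let $s$ be the least integer with $\binom s\kappa\ge m$. Define

$$r=\sum_{i=0}^{s-1}\left[m-\binom i\kappa\right],\qquad p_c=N^{-\frac{2}{\kappa+1}\left(1+\frac1{\kappa r}\right)}. \tag{2}$$

Let $\tau^0$ denote the activation times of the $(\kappa,m)$-rule when $p=0$, and let $\ell$ be the diameter of $G$. A sequence of connected substrates is *conducting* if the following hold with constants independent of $N$.

- **(C1)** The degrees are bounded. For each $\delta>0$, every ball of radius $\delta\ell$ has at least $c_\delta N$ vertices, where $c_\delta>0$.
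- **(C2)** For every seed, $\tau^0$ is finite and changes by at most $L$ across each edge of $G$.
- **(C3)** Every vertex $y$ lies in a geometric clique of $s$ vertices that, once active, activates all geometric neighbors of $y$ within $L$ noiseless steps.

One example is the *ring of width $K$*, in which each vertex is joined to the $K$ nearest vertices on either side, provided that $m\le\binom K\kappa$. This is the $K$-dimensional channel of [11]. For $m=1$, another example is any flag triangulation satisfying (C1) of a closed connected manifold of dimension at least $\kappa$. See Methods section 'Conducting substrates'.

**Theorem 1.** *Run the $(\kappa,m)$-rule on a conducting substrate.*

*(a) Suppose that $p\ll p_c$. For each $\eta>0$ there is a constant $C$ such that w.h.p.*

$$\tau_v\le\tau^0_v\le(1+\eta)\tau_v+C$$

*for all but at most $N^{1-1/r}$ vertices. The first inequality holds for every vertex.*

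*(b) Suppose that $p\gg p_c$. Then $\max_v\tau_v/\ell\to0$ in probability.*

For comparison, the noiseless cascade needs at least $\ell/2-1$ steps.

To interpret Eq. (2), note that near $p_c$ a vertex lies in a long-range $\kappa$-simplex with probability of order $\mu=N^\kappa p^{\kappa(\kappa+1)/2}$. An isolated premature activation is harmless. A new wavefront needs $s$ nearby vertices, and activating them takes $r$ long-range simplices. Such a nucleus first appears somewhere when $N\mu^r\approx1$.

The substrate does not enter Eq. (2). For instance, the rule "one active triangle" has critical noise degree $N^{1/6}$ on the periodic triangular lattice and on every ring of fixed width $K\ge2$.

On a ring, the largest usable value is $m=\binom K\kappa$. It gives $r=\kappa\binom{K+1}{\kappa+1}$, which is the number of geometric $\kappa$-simplices that straddle a cross-section of the channel. We denote the corresponding $p_c$ by $p_{\kappa,K}$. For the width $K=4$ simulated in [11], the values are as follows.

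| Order $\kappa$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $m$ | 4 | 6 | 4 | 1 |
| $r$ | 10 | 20 | 15 | 4 |
| Critical noise degree $Np_{\kappa,4}$ | $N^{-1/10}$ | $N^{19/60}$ | $N^{22/45}$ | $N^{23/40}$ |

### C. Bifurcation theory for entire cascades on manifolds

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $D$ and volume one. Write $d_M$ for its distance and $B(x,\rho)$ for its closed balls. Take $V\subset M$, and join vertices at distance at most $\varepsilon$.

We call this substrate a *fine sample* if $\varepsilon\to0$, $N\varepsilon^D\gg\log N$, and $M$ can be partitioned into cells of diameter $o(\varepsilon)$ that each contain $(1+o(1))N\operatorname{vol}(\text{cell})$ vertices, uniformly. Under the first two conditions, independent uniform points form a fine sample w.h.p.

Let $\Omega_k$ be the set of $(y_1,\dots,y_k)\in(\mathbb R^D)^k$ for which $\{0,y_1,\dots,y_k\}$ has diameter at most one, and let $\omega_k$ be its volume. The geometric and non-geometric contributions to $d_v^k$ are described by

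$$g_k=\frac{\omega_k(N\varepsilon^D)^k}{k!},\qquad b_k=\frac{N^kp^{k(k+1)/2}}{k!},\qquad w_k=\lim\frac{b_k}{g_k+b_k}. \tag{3}$$

If a region $P\subseteq\mathbb R^D$ is active, a vertex at the origin receives the geometric exposure

$$\Psi(P)=\sum_k\alpha_k(1-w_k)\frac{\operatorname{vol}(\Omega_k\cap P^k)}{\omega_k}.$$

Let $W(c)=\Psi(\{y:y\cdot e\ge c\})$, where $e$ is any unit vector. This is the exposure at distance $c$ ahead of a flat front. When a fraction $\phi$ of $M$ is active, noise contributes $H(\phi)=\sum_k\alpha_kw_k\phi^k$. The two critical thresholds are

$$T^{\rm WFP}=W(0)=\sum_k\frac{\alpha_k(1-w_k)}{k+1},\qquad T^{\rm ANC}=H(1)=\sum_k\alpha_kw_k. \tag{4}$$

For $0<T<T^{\rm WFP}$, define the speed $c(\phi)\in(0,1)$ by $W(c(\phi))+H(\phi)=T$ when $H(\phi)<T$. Otherwise, set $c(\phi)=\infty$.

The curvature of a small seed can stop its growth. We therefore also include $V\cap B(x,R_0\varepsilon)$ in $A_0$, for a fixed $R_0\ge1$. Ordinary cluster seeding is the case $R_0=1$. With $\mathbb B$ denoting Euclidean balls, set

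$$T^{\rm seed}=\min_{|z|\le R_0}\Psi(\mathbb B(z,R_0)).$$

If $T^{\rm WFP}>0$, then $0<T^{\rm seed}\le T^{\rm WFP}$, and $T^{\rm seed}\to T^{\rm WFP}$ as $R_0\to\infty$.

**Theorem 2.** *Run the STM on a fine sample with fixed weights and a fixed common threshold $T>0$. Suppose that $p\to0$ and that $w_k$ exists whenever $\alpha_k>0$. The following hold w.h.p., simultaneously for all seeds $x\in V$.*

*(a) If $T>T^{\rm WFP}$, then every vertex that is ever active is a neighbor of $x$ or lies within distance $O(\varepsilon)$ of $x$.*

*(b) If $T<T^{\rm seed}$, then, uniformly over $x$ and over vertices $v$ not adjacent to $x$,*

$$\varepsilon\tau_v=\int_0^{d_M(x,v)}\frac{du}{c(\operatorname{vol}B(x,u))}+o(1). \tag{5}$$

With a large enough seed, there are thus three behaviors. Above $T^{\rm WFP}$, the cascade stalls. For $T^{\rm ANC}<T<T^{\rm WFP}$, it grows as a geodesic ball until it covers $M$. Below both thresholds, the ball grows until $H(\phi)=T$, and the rest of the complex then activates within $o(1/\varepsilon)$ steps. For $\kappa=1$, Eq. (4) gives the early-time bifurcation lines found for rings in [3].

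### D. Each order withstands more noise than every monotone rule of lower order

We now compare all monotone rules. We regard a ring of width $K$ as a subset of the circle of length one, with $\varepsilon=K/N$.

For $x\in M$, seed a cascade at a vertex nearest to $x$. We say that a rule *tracks* $M$ if, for each $x$, there is a continuous, strictly increasing function $h_x$ on the range of $d_M(x,\cdot)$ with the following property. For every $\eta>0$, w.h.p.,

$$\begin{aligned}\varepsilon\tau_v&\le h_x(d_M(x,v))+\eta&&\text{for all }v,\\ \varepsilon\tau_v&\ge h_x(d_M(x,v))-\eta&&\text{for all but }\eta N\text{ vertices }v.\end{aligned} \tag{6}$$

For a fine sample, the equation $b_\kappa/g_\kappa=1/(\kappa+1)$ has the solution

$$p_*=\left(\frac{\omega_\kappa}{\kappa+1}\right)^{\frac{2}{\kappa(\kappa+1)}}\varepsilon^{\frac{2D}{\kappa+1}}. \tag{7}$$

**Theorem 3.** *Suppose that $p\to0$.*

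*(a) On a fine sample, let $p/p_*\to\lambda\in[0,\infty]$. If $\lambda<1$, then an STM of order $\kappa$ with a suitable common threshold and a suitable $R_0$ tracks $M$. If $\lambda>1$, then no monotone rule of order $\kappa$ tracks $M$, for any fixed $R_0$.*

*(b) On a ring of fixed width $K\ge\kappa$, the $(\kappa,\binom K\kappa)$-rule tracks the circle if $p\ll p_{\kappa,K}$. No count rule of order $\kappa$ does so if $p\gg p_{\kappa,K}$. No monotone rule of order $\kappa$ does so if $p\gg N^{-2/(\kappa+1)}$.*

For $\kappa<K$, the value $p_{\kappa+1,K}$ exceeds $N^{-2/(\kappa+1)}$ by a positive power of $N$. On fine samples, each additional order multiplies $p_*$ by a positive power of $1/\varepsilon$, up to a constant. The hierarchy is therefore strict in both settings.

On a ring with $\log N\ll K\ll N$, we have $\omega_\kappa=\kappa+1$. The sharp critical noise degree is then

$$Np_*=K^{\frac2{\kappa+1}}N^{\frac{\kappa-1}{\kappa+1}}.$$

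This equals $K$ for edges, $K^{2/3}N^{1/3}$ for triangles, and $\sqrt{KN}$ for tetrahedra.

### E. Simplicial cascade maps recover the latent manifold

The simplicial cascade map [11] sends $v$ to the vector $\boldsymbol\tau^{(v)}\in\mathbb R^N$ of its activation times from all $N$ seeds. With $R_0=1$, it is computed from the observed graph alone.

**Corollary 4.** *On a fine sample, let $p\ll p_*$, $\alpha_\kappa=1$, $R_0=1$, and fix $0<T<T^{\rm seed}$. Then w.h.p., uniformly over $u,v\in V$,*

$$\frac{c(0)\,\varepsilon}{\sqrt N}\,\|\boldsymbol\tau^{(u)}-\boldsymbol\tau^{(v)}\|_2=\|d_M(u,\cdot)-d_M(v,\cdot)\|_{L^2(M)}+o(1).$$

*The rescaled point cloud thus converges in probability, in Gromov–Hausdorff distance, to a space homeomorphic to $M$.*

## III. Discussion

Our results confirm, in the limit of large complexes, the proposal of [11] that higher-order interactions guide cascades along a substrate. They also separate the roles of thresholding and order. On a ring of fixed width, tuning thresholds cannot raise the exponent of the tolerable noise degree above $(\kappa-1)/(\kappa+1)$. Raising the order does, as long as the channel contains simplices of that order.

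These are limits on dynamics and not on inference. Algorithms that inspect the graph can delete suspicious edges using common neighbors or large cliques, and thereby recover distances within a constant factor [17,18]. The clique filter of [18] handles denser noise than any cascade of fixed order. Without noise, graph distances recover a manifold even at bounded mean degree [19]. A cascade differs in that it removes no edges and each vertex reads only $\kappa$ counts.

Several cases remain open. We do not treat the critical windows or nonuniform sampling. On rings of fixed width, we do not decide whether vertex-dependent rules, which include the STM with a common positive threshold, can track between $p_{\kappa,K}$ and $N^{-2/(\kappa+1)}$. The correction $1/(\kappa r)$ comes from rare local configurations, so it may change for degree-regular noise. Finally, inhibition and refractory periods break monotonicity. It would be interesting to learn whether they let a cascade of a given order exceed Eq. (7).

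## IV. Methods

### A. Counting non-geometric simplices

Let $\Lambda\ge1$ be the maximum degree of $G$, and let $Z_x$ be the set of non-geometric neighbors of $x$. Fix $k\ge1$ and set $Q_k=\Lambda+Np^{(k+1)/2}$.

If $k+1$ vertices are split into $i+1$ nonempty parts, then at most $\binom{k+1-i}2$ pairs lie within parts. Hence at least $e_i=i(2k+1-i)/2$ pairs join different parts. Put

$$\theta_i=N^ip^{e_i}=\big(Np^{(k+1)/2}\big)^i\,p^{i(k-i)/2}. \tag{8}$$

Let $U$ be a set of $j$ vertices, with $1\le j\le k+1$. An *extension* of $U$ is a $(k+1)$-set $\sigma\supseteq U$ in which every pair not contained in $U$ is an edge of $G\cup\Gamma$. Its *type* is the number of components of $G[\sigma]$ that miss $U$.

**Lemma 5.** *The expected number of extensions of type $i$ is $O(\Lambda^{k+1-j-i}\theta_i)$. The expected total is $O(Q_k^{k+1-j})$.*

*Proof.* Choose one vertex in each of the $i$ components, and reach the remaining vertices along geometric edges. There are $O(N^i\Lambda^{k+1-j-i})$ choices. The $i$ components and the rest of $\sigma$ form $i+1$ parts. All pairs between these parts must be edges of $\Gamma$, which has probability at most $p^{e_i}$. Summing over $i$ with Eq. (8) gives the total. ∎

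**Lemma 6.** *Suppose that $p\to0$ and $\Lambda\ll N$. Fix vertices $v\ne x$ and a set $A$, independently of $\Gamma$. Let $X$ count the non-geometric simplices that contribute to $n^k(v,A)$. Uniformly in these choices,*

$$\mathbb EX=b_k(|A|/N)^k+o(Q_k^k),\qquad \mathbb E(d_v^k)^2=O(Q_k^{2k}).$$

*If also $Q_k\to\infty$, then for each $\eta>0$ the following hold with probability $1-e^{-\Omega(Q_k)}$:*

*(i) $|X-\mathbb EX|\le\eta Q_k^k$;*

*(ii) at most $\eta Q_k^k$ of the $k$-simplices containing $v$ meet $Z_x\setminus\{v\}$.*

*Proof.* Write $Q=Q_k$, and apply Lemma 5 with $U=\{v\}$. Types $0<i<k$ contribute $O(p^{1/2}Q^k)$ to $\mathbb EX$. Non-geometric simplices of type $0$ contribute $O(p\Lambda^k)$. For type $k$, there are $|A|^k/k!+O(\Lambda N^{k-1})$ candidates, each present with probability $p^{k(k+1)/2}$. This gives the mean.

For the upper tail we use the moment method of [20]. Condition on the presence of $n$ given simplices at $v$, and let $Y$ consist of $v$ and their vertices. Only pairs inside $Y$ are affected. Candidates that meet $Y$ only in $v$ keep their probabilities. To the others we apply Lemma 5 with $U=\sigma\cap Y$. The conditional mean of $X$ is therefore at most

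$$\mathbb EX+O\Big(\sum_{j=1}^k(kn+1)^jQ^{k-j}\Big). \tag{9}$$

Taking $n=1$ and $A=V$ gives the second-moment bound, since at most $\Lambda^k$ geometric simplices contain $v$.

If $n\le\beta Q$ for a small constant $\beta>0$, the error term in (9) is at most $\eta Q^k/2$. Induction gives $\mathbb EX^n\le(\mathbb EX+\eta Q^k/2)^n$. Since $\mathbb EX=O(Q^k)$, Markov's inequality with $n=\lfloor\beta Q\rfloor$ proves the upper tail.

For the lower tail, Janson's inequality [21, Theorem 2.14] states that

$$\mathbb P(X\le\mathbb EX-t)\le e^{-t^2/(2\bar\Delta)}\qquad(0\le t\le\mathbb EX).$$

Here $\bar\Delta$ sums the joint probabilities of ordered pairs of candidates, equal pairs included, that require a common random edge. Such candidates share at least two vertices, so Lemma 5 gives $\bar\Delta=O(Q^{2k-1})$. This proves (i).

For (ii), count pairs $(\sigma,z)$ in which $\sigma$ is a $k$-simplex at $v$ and $z\in(\sigma\setminus\{v\})\cap Z_x$. Repeat the moment argument with $x$ always included in $Y$. If $\sigma\cap Y=\{v\}$, the pair needs the additional edge $zx$, so these pairs contribute $O(pQ^k)$. The others contribute at most the error term in (9). For small $\beta$ and $n=\lfloor\beta Q\rfloor$, the $n$th moment is thus at most $(\eta Q^k/2)^n$, and Markov's inequality applies. ∎

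### B. Conducting substrates

Consider a ring of fixed width $K\ge s$. Condition (C1) is clear. An active interval of at least $s$ vertices grows at both ends, which gives (C3).

Suppose that the active set is an interval of at least $K$ vertices, and that more than $2K$ vertices are inactive. A vertex $i\le K$ places beyond one end has $\binom{K-i+1}\kappa$ active $\kappa$-simplices. Each end therefore advances by exactly $K-s+1$. The final gap closes within $K$ steps. This proves (C2), and it gives

$$\varepsilon\tau_v^0=\frac{K}{K-s+1}\,d_M(x,v)+O(\varepsilon). \tag{10}$$

A triangulation is *flag* if every clique is one of its simplices. Take such a triangulation of a closed connected $D$-manifold satisfying (C1), with $D\ge\kappa$ and $m=1$. Then $s=\kappa$.

An active clique of $\kappa$ vertices containing $v$ lies in a $D$-simplex, and it activates that simplex in one step. Any two $D$-simplices at $v$ are joined by a chain of $D$-simplices at $v$ in which consecutive members share $D$ vertices. All neighbors of $v$ are therefore active within $2^\Lambda$ steps. Every vertex belongs to such an active clique when it activates, including the vertices of $A_0$. Conditions (C2) and (C3) follow.

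### C. Combinatorial analysis below the critical noise

We prove Theorem 1(a). Balls and distances here are those of $G$, and $k=\kappa$ in Eq. (8). We first check that $p\ll p_c$ implies

$$Np^{(\kappa+1)/2}\to0,\qquad p\ll N^{-m/r},\qquad\theta_i\ll N^{-1/r}\quad(1\le i\le\kappa). \tag{11}$$

The first relation follows from $Np_c^{(\kappa+1)/2}=N^{-1/(\kappa r)}$. The second follows from $p_c\le N^{-1/\kappa}$ and $r\ge\kappa m$. The third follows from Eq. (8), the bound $p_c\le N^{-1/r}$, and the inequality $i/\kappa+i(\kappa-i)/2\ge1$.

Call a vertex a *defect* if it lies in $Z_x$ or in a non-geometric $\kappa$-simplex. A given vertex is a defect with probability $O(p+\sum_{i\ge1}\theta_i)\ll N^{-1/r}$. Thus w.h.p. there are at most $N^{1-1/r}$ defects, and $x$ is not one of them.

Set $q=(\kappa+1)r$. For a ball $S$, let $S^+$ be the concentric ball whose radius is larger by $q$. A $\kappa$-simplex *escapes* from $S$ if it meets $S$ but is not contained in $S^+$. Such a simplex is non-geometric.

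**Lemma 7.** *Fix $\bar\rho$. Then w.h.p. every ball $S$ of radius at most $\bar\rho$ satisfies*

$$m|S\cap Z_x|+\#\{\kappa\text{-simplices escaping from }S\}<r, \tag{12}$$

*and contains at most $C_0=q+2\kappa(\Lambda+1)$ defects.*

The point of the second claim is that $C_0$ does not depend on $\bar\rho$.

*Proof.* If (12) fails, choose $j\le r$ vertices of $S\cap Z_x$ and a family of $t\le r$ escaping simplices with $jm+t\ge r$. We may assume that $x$ lies in none of these simplices. Their union $U$ has at most $q$ vertices.

Partition $U$ into *classes*. The root class is the union of the components of $G[U]$ that meet $S$, and each remaining component is its own class. The root class lies in $S^+$. Hence every chosen simplex meets the root class and at least one other class. Each class has bounded diameter, and edges between classes are non-geometric.

Up to relabeling, there are boundedly many such partitioned families. It suffices to show that each is unlikely to occur.

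*Case 1: some nonempty subfamily meets no non-root class in exactly one of its members.* This subfamily has at least two members. So every class that it meets, including the root class, is met by at least two of its members.

A simplex $\sigma$ meeting a class $P$ contains all edges between the nonempty sets $\sigma\cap P$ and $\sigma\setminus P$. There are at least $\kappa$ such edges, and they determine $\sigma$. Two distinct simplices meeting $P$ therefore supply at least $\kappa+1$ edges leaving $P$.

If the subfamily meets $\nu$ classes, it contains at least $\nu(\kappa+1)/2$ non-geometric edges. It has $O(N^\nu)$ possible placements. Its expected number of occurrences is thus $O\big((Np^{(\kappa+1)/2})^\nu\big)=o(1)$.

*Case 2: there is no such subfamily.* We can then repeatedly remove a simplex that is the only one meeting some non-root class. In the reverse order, each simplex meets $i\ge1$ non-root classes that no earlier simplex meets.

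These classes have $O(N^i)$ placements and require at least $e_i$ new non-geometric edges. Each simplex therefore contributes a factor $O(\theta_i)\ll N^{-1/r}$. Each of the $j$ edges to $x$ contributes $p\ll N^{-m/r}$. There are $O(N)$ choices of $S$, so the expected number of occurrences is $o(N^{1-(jm+t)/r})=o(1)$. This proves (12).

By (12), the set $Z_x$ and the escaping simplices account for at most $q$ defects in $S$. Any other defect in $S$ lies in a non-geometric simplex inside $S^+$. Since $Np^{\kappa+1}\to0$, w.h.p. no set $S^+$ spans more than $\kappa$ non-geometric edges. Each remaining defect is an endpoint of one of these edges or a geometric neighbor of an endpoint. There are at most $2\kappa(\Lambda+1)$ of them. ∎

We next show that no new wavefront can start. Let $\rho_0=1+(C_0+1)q$, and assume the conclusions of Lemma 7 with $\bar\rho\ge\rho_0$. Adding edges only speeds up the $(\kappa,m)$-rule, so $\tau\le\tau^0<\infty$.

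**Lemma 8.** *Suppose that $v$ is not a defect and $d_G(x,v)>\rho_0+1$. Then some non-defect $u$ satisfies $d_G(u,v)\le\rho_0$ and $\tau_u<\tau_v$.*

*Proof.* Let $Y$ be the set of vertices within distance $\rho_0$ of $v$ that activate strictly before $v$. Suppose that they are all defects, so that $|Y|\le C_0$. Among the balls about $v$ with radii $1+iq$, $0\le i\le C_0$, there is then a ball $S$ for which $S^+\setminus S$ misses $Y$.

The vertex $v$ is activated by at least $m$ geometric simplices, so it has at least $s$ geometric neighbors in $Y$. Let $u_1,\dots,u_s$ be the first $s$ vertices of $Y\cap S$ to activate, with ties broken arbitrarily.

If $u_i\in A_0$, then $u_i\in Z_x$. Otherwise, $u_i$ is the unique last vertex to activate in each of at least $m$ simplices. If such a simplex lies in $S^+$, its other vertices belong to $\{u_1,\dots,u_{i-1}\}$. At least $m-\binom{i-1}\kappa$ of these simplices therefore escape from $S$.

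Different indices $i$ give different simplices. Summing over $i$ shows that the left side of (12) is at least $r$, a contradiction. ∎

To finish, start from any non-defect $v_0$. We construct non-defects $v_1,v_2,\dots$ with strictly decreasing $\tau$, and stop at the first $v_n$ within distance $\rho_0+1$ of $x$. There are two kinds of steps.

- If $v_i$ has no defect among its geometric neighbors, consider those geometric neighbors that activate before it in the noisy cascade. Let $v_{i+1}$ be one with the largest $\tau^0$. The simplices that activate $v_i$ are geometric, so $\tau^0_{v_i}\le\tau^0_{v_{i+1}}+1$.
- Otherwise, take $v_{i+1}$ from Lemma 8. By (C2), $\tau^0_{v_i}\le\tau^0_{v_{i+1}}+L\rho_0$.

Choose an integer $n_0\ge L\rho_0C_0\Lambda/\eta$, and take $\bar\rho=n_0\rho_0+1$. Any $n_0$ consecutive vertices of the sequence lie, with their geometric neighbors, in a ball of radius $\bar\rho$. The vertices are distinct, so at most $C_0\Lambda$ of them are geometric neighbors of a defect. Since $n\le\tau_{v_0}$,

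$$\tau^0_{v_0}\le L(\rho_0+1)+n+L\rho_0C_0\Lambda\Big(\frac n{n_0}+1\Big)\le(1+\eta)\tau_{v_0}+C.$$

This proves Theorem 1(a). ∎

### D. Nucleation above the critical noise

We prove Theorem 1(b). By monotonicity in $p$, we may assume that $\mu=N^\kappa p^{\kappa(\kappa+1)/2}$ satisfies $\mu\le1$ and $N\mu^r\to\infty$.

Fix $\delta>0$. Let $J$ be the ball of radius $\delta\ell$ about $x$, and let $Y$ be any given ball of that radius. By (C1), we can choose $\Theta(N)$ vertices $y\in Y$ whose cliques from (C3) are disjoint and cover at most half of $J$. Let $J'$ be the uncovered part of $J$.

A *nucleus* consists of one of these cliques $\{u_1,\dots,u_s\}$ and $r$ disjoint $\kappa$-subsets of $J'$. Exactly $m-\binom{i-1}\kappa$ of the subsets are assigned to $u_i$, and each subset must form a clique of $\Gamma$ with its assigned vertex. The number $X$ of nuclei has mean $\Theta(N\mu^r)$.

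Consider two overlapping candidates. Suppose that the second uses $j_1,\dots,j_r$ vertices from the $r$ subsets of the first. Pairs with this overlap contribute $O((\mathbb EX)^2/\Phi)$ to the variance, where

$$\Phi=N\prod_iN^{j_i}p^{\binom{j_i+1}2}\qquad\text{or}\qquad\Phi=\prod_{i:\,j_i\ge1}N^{j_i}p^{\binom{j_i}2},$$

according to whether their geometric cliques coincide or not.

For $0\le j\le\kappa$, we have $N^jp^{\binom{j+1}2}\ge\mu^{j/\kappa}\ge\mu$. The first expression is thus at least $N\mu^r$. The second is a nonempty product of factors that are each at least $N\mu\ge N\mu^r$. Hence $\operatorname{Var}X\ll(\mathbb EX)^2$, and a nucleus exists w.h.p.

Apply this to each member of a maximal family of disjoint balls of radius $\delta\ell$. There are at most $1/c_\delta$ members. So w.h.p. every vertex is within distance $3\delta\ell$ of a vertex $y$ that carries a nucleus.

By (C2), $J$ is active at time $L\delta\ell$. In each nucleus, $u_1,\dots,u_s$ then activate in turn. After $L$ more steps, all geometric neighbors of $y$ are active. Applying (C2) with seed $y$ gives $\max_v\tau_v\le4L\delta\ell+O(1)$. Since $\delta$ is arbitrary, the claim follows. ∎

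### E. Derivation of the scaling limit

*Random samples.* Choose $\zeta$ with $(\log N/N)^{1/D}\ll\zeta\ll\varepsilon$. The Voronoi cells of a maximal $\zeta$-separated set have diameter $O(\zeta)$ and volume $\Theta(\zeta^D)$. Chernoff's bound and a union bound show that independent uniform points form a fine sample w.h.p.

*Euclidean exposures.* View $\Omega_k$ as a set of configurations of $k+1$ points up to translation. Its measure is invariant under relabeling the points. The origin therefore has the smallest coordinate in direction $e$ on a fraction $1/(k+1)$ of $\Omega_k$, which proves Eq. (4).

The variable $\min_i y_i\cdot e$ has no atoms, is at most one, and gives positive mass to every subinterval of $[0,1]$. So $W$ is continuous and nonincreasing, with $W(1)=0$. It is strictly decreasing on $[0,1]$ if $W(0)>0$.

Let $R\ge2$, $|y|\le1$ and $z=|z|e$. We claim that $y\cdot e\ge|z|-R+1/R$ implies $y\in\mathbb B(z,R)$. This is immediate if $|z|\le R-1$, and otherwise it follows from $|y-z|^2\le(|z|-y\cdot e)^2+1$. Consequently,

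$$\begin{aligned}\Psi(\mathbb B(z,R))&\ge W(c+1/R)&&\text{if }|z|\le R+c,\\ \Psi(\mathbb R^D\setminus\mathbb B(z,R))&\le W(c-1/R)&&\text{if }|z|\le R-c.\end{aligned} \tag{13}$$

A ball with the origin on its boundary lies in a half-space, so $T^{\rm seed}\le W(0)$. With (13), this gives $T^{\rm seed}\to W(0)$ as $R_0\to\infty$. If $W(0)>0$, then $\Psi(\mathbb B(z,R_0))$ is positive for $|z|\le R_0$ and continuous in $z$, so $T^{\rm seed}>0$.

*Exposures in the sample.* We have $Q_k^k=\Theta(g_k+b_k)$ and $Q_k\gg\log N$. Geodesic spheres have volume zero, so the volume of a ball is continuous in its center and radius. For each $\eta>0$, there is thus a finite family of balls, together with the empty set, such that every ball lies between two members whose volumes differ by at most $\eta$.

Apply Lemma 6 to this family and to all $k\le\kappa$, $v$ and $x$, and let $\eta\to0$ slowly. W.h.p., its estimates then hold with error $o(g_k+b_k)$ for all vertices and all balls, including $M$ itself. We work on this event from now on.

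Geometric simplices are counted by Riemann sums. Within distance $O(\varepsilon)$ of $v$, normal coordinates distort distances and volumes by a factor $1+o(1)$. Passing from points to cells changes each distance constraint by $o(\varepsilon)$, and tuples with repeated vertices number $O(\Lambda^{k-1})\ll g_k$. Suppose that the active region is a ball of radius $R\varepsilon$ near $v$, with $R$ fixed, or its complement. The geometric count then equals $g_k$ times the corresponding Euclidean fraction of $\Omega_k$, up to a uniform error $o(g_k)$. The total geometric count is likewise $(1+o(1))g_k$, so $d_v^k=(1+o(1))(g_k+b_k)$.

Now let $B$ be any ball, let $d_M(v,y)=O(\varepsilon)$, and let $z$ be the normal coordinate of $y$ at $v$, divided by $\varepsilon$. Combining the geometric and non-geometric counts gives, uniformly,

$$\mathcal R(v,A)\ge\Psi(\mathbb B(z,R))+H(\operatorname{vol}B)-o(1)\quad\text{if }A\supseteq V\cap(B\cup B(y,R\varepsilon)), \tag{14}$$

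$$\mathcal R(v,A)\le\Psi(\mathbb R^D\setminus\mathbb B(z,R))+H(\operatorname{vol}B)+o(1)\quad\text{if }A\setminus Z_x\subseteq B\setminus B(y,R\varepsilon),\ v\ne x. \tag{15}$$

If we know only that $A\supseteq V\cap B$, then (14) holds without its first term.

*Growth.* Call a ball active if all its vertices are. Suppose that $B(x,\rho)$ is active, with $\rho\ge R\varepsilon$, and that $d_M(x,v)\le\rho+c\varepsilon$. A shortest geodesic from $x$ to $v$ contains a point $y$ with $B(y,R\varepsilon)\subseteq B(x,\rho)$ and $d_M(y,v)\le(R+c)\varepsilon$. By (13) and (14), the active radius grows by at least $c\varepsilon$ in one step whenever

$$W(c+1/R)+H(\operatorname{vol}B(x,\rho))>T \tag{16}$$

with a margin independent of $N$.

If $T<T^{\rm seed}$, continuity gives $\bar c>0$ such that $\Psi(\mathbb B(z,R_0))>T$ for all $|z|\le R_0+\bar c$. The same argument shows that every active ball of radius at least $R_0\varepsilon$ grows by at least $\bar c\varepsilon$ per step.

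*Confinement.* Let $Z$ be the set of non-geometric neighbors of the seed. Call the cascade *confined to radius $\rho$* about $x$ if $A_t\setminus Z$ misses $B(y,R\varepsilon)$ whenever $d_M(x,y)\ge\rho$. This implies $A_t\setminus Z\subseteq B(x,\rho)$, as well as confinement to every larger radius.

Suppose that the cascade is so confined, that $0\le c\le R$, and that

$$W(c-1/R)+H(\operatorname{vol}B(x,\rho))<T \tag{17}$$

with a fixed margin. We claim that it is confined to radius $\rho+c\varepsilon$ one step later.

Take $y$ with $d_M(x,y)\ge\rho+c\varepsilon$ and a vertex $v\in B(y,R\varepsilon)\setminus Z$. This vertex is inactive. Move $y$ toward $v$ by $\min(c\varepsilon,d_M(y,v))$. The new point $y'$ satisfies $d_M(x,y')\ge\rho$ and $d_M(y',v)\le(R-c)\varepsilon$. By (13) and (15), $v$ stays inactive, as claimed. Only balls of radius $R\varepsilon$ are compared with Euclidean ones, so the cut locus of $x$ needs no special treatment.

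*Proof of Theorem 2.* For (a), choose $R$ with $W(-1/R)<T$. The cascade is initially confined to radius $(R+R_0+1)\varepsilon$. Condition (17) holds with $c=0$, so it stays confined forever.

For (b), the remaining argument is deterministic. It suffices to treat an arbitrary sequence of outcomes and seeds $x_N$, and by compactness we may assume that $x_N\to x\in M$. The integrand in (5) is bounded and is nonincreasing as the ball grows. Replacing $x_N$ by $x$ therefore changes the integral by $O(d_M(x_N,x))$.

Fix $\delta>0$ and a small $\eta>0$. Set $\phi_j=\operatorname{vol}B(x,j\delta)$ and $c_j=c(\phi_j)$. Only finitely many indices $j$ matter. We can thus choose one $R$ such that, whenever $H(\phi_j)<T$, condition (16) holds at radius $j\delta$ with $c=c_j-\eta$, and condition (17) holds there with $c=c_j+\eta$.

Growth at speed $\bar c$ activates $B(x,\delta)$ within $O(\delta/\varepsilon)$ steps. The further time needed to pass from radius $j\delta$ to $(j+1)\delta$ is at most

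- $\delta/((c_j-\eta)\varepsilon)+1$ if $H(\phi_j)<T$;
- one step if $H(\phi_j)>T$;
- $\delta/(\bar c\varepsilon)+1$ if $H(\phi_j)=T$.

The last case occurs for at most one $j$ with $B(x,j\delta)\ne M$.

Conversely, for large $N$ the cascade starts confined to radius $\delta$. If it is confined to $(j-1)\delta$, then it is confined to $j\delta$ after a further $\lfloor\delta/((c_j+\eta)\varepsilon)\rfloor$ steps. This is trivially true if $c_j=\infty$.

Hence, for $v\notin Z$ with $j\delta\le d_M(x,v)<(j+1)\delta$,

$$\varepsilon\tau_v=\sum_{i=1}^j\frac{\delta}{c_i}+O(\delta+\eta)+o(1).$$

The sum is a Riemann sum for a bounded monotone function, so it is within $O(\delta)$ of the integral in (5). Letting $\delta,\eta\to0$ completes the proof. ∎

### F. Limits for arbitrary monotone rules

We prove Theorem 3, beginning with its positive claims. In (a), $\lambda<1$ gives $w_\kappa<(1-w_\kappa)/(\kappa+1)$. Take $\alpha_\kappa=1$, choose $T$ strictly between these two values, and take $R_0$ large. Theorem 2 applies with finite speeds, so the integral in (5) is strictly increasing in the distance. The seed has $o(N)$ neighbors, and (6) follows. In (b), combine Theorem 1(a) with Eq. (10).

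For the converses, set $g_k=(k+1)\binom Kk$ on a ring of fixed width, which is its exact geometric $k$-simplex degree. In both settings, write $a_k=g_k+b_k=\Theta(Q_k^k)$.

In every converse, $g_k\ll b_k$ for $k<\kappa$. When $b_\kappa/g_\kappa$ is bounded away from zero, this follows from $p\to0$. When $p\gg p_{\kappa,K}$ and $\kappa\ge2$, it follows from

$$Np^{(k+1)/2}\ge Np^{\kappa/2}\gg N^{(1-1/r)/(\kappa+1)},\qquad r\ge2. \tag{18}$$

Call $v$ *$\beta$-susceptible* if $F_v$ contains every integer vector satisfying

$$n^\kappa\ge\Big\lfloor\frac{g_\kappa}{\kappa+1}+\beta a_\kappa\Big\rfloor,\qquad n^k\ge\beta a_k\quad(k<\kappa). \tag{19}$$

**Lemma 9.** *Suppose that the rule tracks $M$ and that $g_k\ll b_k$ for $k<\kappa$. Fix $y\in M$ and $\beta>0$. For each sufficiently small $\rho>0$ there is $\gamma>0$ such that, for large $N$, the ball $B(y,\rho)$ contains at least $\gamma N$ vertices that are $\beta$-susceptible, with probability at least $1/2$.*

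*Proof.* Seed the cascade at $y$. Let $S=V\cap B(y,\rho)$, $u=\operatorname{vol}B(y,\rho)$ and $t=\max_{v\in S}\tau_v$. Apply (6) with $\eta\to0$ slowly. Since $h_y$ is strictly increasing, w.h.p. $t<\infty$ and $|A_t\setminus S|=o(N)$. Also, $|A_0|=o(N)$ w.h.p.

For $v\in S\setminus A_0$, let $m_v^k=n^k(v,A_{\tau_v-1})$ be the counts that activate it. A simplex contributes to at most one $m_v^k$, namely that of its unique last vertex, and it then lies in $A_t$. Therefore

$$\sum_{v\in S\setminus A_0}m_v^k\le\frac1{k+1}\sum_{v\in S}n^k(v,S)+\sum_{z\in A_t\setminus S}d_z^k. \tag{20}$$

The geometric part of $n^k(v,S)$ is at most $(1+o(1))g_k$. By Lemma 6, its non-geometric part has mean at most $2ua_k$ for large $N$. Markov's inequality shows that, with probability at least $4/5$, two bounds hold for every $k\le\kappa$: the non-geometric parts sum to at most $20\kappa ua_k|S|$, and $\sum_{v\in V}(d_v^k)^2=O(Na_k^2)$. By Cauchy–Schwarz, the last sum in (20) is then $o(Na_k)$. Thus

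$$\frac1{|S|}\sum_{v\in S\setminus A_0}\frac{m_v^k}{a_k}\le\frac{g_k}{(k+1)a_k}+10\kappa u+o(1).$$

The first term on the right is at most $1/2$, and it tends to zero for $k<\kappa$. Consider the vertices with $m_v^\kappa>g_\kappa/(\kappa+1)+\beta a_\kappa$, or with $m_v^k>\beta a_k$ for some $k<\kappa$. Their fraction in $S$ is at most

$$\frac1{1+2\beta}+\frac{10\kappa^2u}{\beta}+o(1).$$

This is bounded away from one when $\rho$ is small. All other vertices of $S\setminus A_0$ are $\beta$-susceptible, because $F_v$ is upward closed. ∎

*All monotone rules.* Suppose that $\lambda>1$ in (a), or that $p\gg N^{-2/(\kappa+1)}$ in (b). Then $w=\lim b_\kappa/a_\kappa$ exceeds $(1-w)/(\kappa+1)$, and every $Q_k\to\infty$. Choose $\phi\in(0,1)$ and $\beta>0$ with

$$w\phi^\kappa>\frac{1-w}{\kappa+1}+2\beta.$$

In particular, $\phi^k>2\beta$ for all $k\le\kappa$.

Assume that some rule tracks $M$. Fix $x\in M$, let $y$ be a point farthest from $x$, and choose $\rho_1<d_M(x,y)$ with $\operatorname{vol}B(x,\rho_1)=\phi$. Apply Lemma 9 at $y$ with a small $\rho<d_M(x,y)-\rho_1$.

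Now seed the cascade at $x$. By (6), w.h.p. $B(x,\rho_1)$ is active at time $(h_x(\rho_1)+o(1))/\varepsilon$. By Lemma 6, w.h.p. this ball alone gives all but $o(N)$ vertices counts that satisfy (19). The sets $F_v$ do not depend on the seed. So, with probability at least $1/2-o(1)$, at least $\gamma N-o(N)$ vertices of $B(y,\rho)$ are active one step later. Their distance from $x$ is at least $d_M(x,y)-\rho>\rho_1$. This contradicts (6).

*Count rules on the ring.* Let $p\gg p_{\kappa,K}$, and assume that a count rule tracks the circle. The previous argument covers $b_\kappa\to\infty$, so we may pass to a subsequence along which $b_\kappa$ is bounded.

Choose $\beta<2^{-\kappa}$ with $\beta a_\kappa<1$. The first condition in (19) becomes $n^\kappa\ge\binom K\kappa$. By Lemma 9, with probability at least $1/2$ some vertex is $\beta$-susceptible. Since the sets $F_v$ coincide, every vertex then is.

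By (18), Lemma 6 and a union bound, w.h.p. the half-circle $B(x,1/4)$ gives every vertex $n^k\ge\beta a_k$ for all $k<\kappa$. Once this half-circle is active, the cascade therefore dominates the $(\kappa,\binom K\kappa)$-cascade started from $A_0$. By Theorem 1(b), it saturates within $o(N)$ further steps. Thus $\varepsilon\max_v\tau_v\le h_x(1/4)+o(1)$ with probability at least $1/2-o(1)$. About a third of the vertices lie at distance at least $1/3$ from $x$, so this contradicts (6). ∎

### G. Simplicial cascade maps

Under the assumptions of Corollary 4, we have $w_\kappa=0$, so $H\equiv0$ and the speed is constant. By Theorem 2, the coordinate of $c(0)\varepsilon\boldsymbol\tau^{(v)}$ indexed by the seed $x$ equals $d_M(x,v)+o(1)$, uniformly over non-adjacent pairs.

By Lemma 6 with $k=1$, w.h.p. every vertex has $o(N)$ neighbors. The error in each of the corresponding coordinates is at most the diameter of $M$. The empirical measure of $V$ converges to the volume measure, uniformly on test functions with a common bound and a common Lipschitz constant. This gives the stated formula for distances.

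Finally, $u\mapsto d_M(u,\cdot)$ is a continuous injection of the compact space $M$ into $L^2(M)$, and hence a homeomorphism onto its image. Since $V$ is $o(1)$-dense in $M$, Gromov–Hausdorff convergence follows. ∎
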